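# Exact Corner Points of the Körner–Marton Region for Doubly Symmetric Full-Support Sources over Abelian Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is shown that group codes determine the corner points of the Körner–Marton rate region for every doubly symmetric source with full support over a finite Abelian group. If one encoder transmits at the entropy of the sum, then the least rate of the other encoder, over all codes, is the group code rate, which is the value of a single-letter linear program. For such sources over $\mathbb Z_{p^r}$, this rate can approach $r$ times the entropy of the sum, and an excess rate $\delta$ at the first encoder saves the second at most $O(\delta^\alpha)$ for some $\alpha>0$. For a family of sources over $\mathbb Z_4$, a saving of $\delta^\beta$ with $\beta<1$ is achievable for small $\delta$.

## I. Introduction

Körner and Marton [1] showed that the sum $W$ of two doubly symmetric binary sources can be recovered when each encoder uses the rate $H(W)$. Each encoder needs this rate even if the decoder knows the other source [2]. Their scheme was combined with random binning in [3] and extended to Abelian groups in [4]. Over groups such as $\mathbb Z_4$, group codes can require more than $H(W)$. Their limits are studied in [5], [6], but these are limits on a class of codes, and codes outside the class can do better [7]. Among converses for arbitrary codes, we mention the optimality conditions for the modulo-sum problem in [8], [9] and the use of sumset inequalities for linear computation over fields in [10]. For doubly symmetric sources over a group, we know of no earlier outer bound beyond $R_1,R_2\ge H(W)$.

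In [11, Section IV], Sahebi and Pradhan state rates for decoding a sum with nested polar codes over an arbitrary Abelian group. In the lossless case these rates are $R_1=R_2=H(W)$. In this paper, we determine exactly how small $R_2$ can be when $R_1=H(W)$, for every doubly symmetric source with full support. The answer is the group code rate $R_G(W)$, with no restriction on the encoders. This gives two exact boundary points of the rate region, including in the cases where the region is not a quadrant. It also shows that no code achieves the pair stated in [11] when $R_G(W)>H(W)$. For some sources the second encoder cannot compress at all.

The difficulty is that only one encoder is at its lower limit, so the other may have a large surplus of rate. The main tool is Lemma III.3. It shows that if the first message is almost determined by the second message and the sum, then this remains true when the two sources are made independent. The lemma resembles reverse hypercontractivity [12], with conditional entropies in place of probabilities. We then extract a group code from the bins of the second encoder, using the polynomial Freiman–Ruzsa theorem [13].

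Section II contains the definitions. In Section III, we find the corner points. In Section IV, we prove a quantitative outer bound for $\mathbb Z_{p^r}$ that does not use [13]. In Section V, we construct codes over $\mathbb Z_4$ which show that such a bound cannot in general be linear in the excess rate. Section VI treats more than two encoders and discusses the hypotheses.

## II. Preliminaries

*1) Notation:* Logarithms are to base 2, and $h$ is the binary entropy function. Throughout, $G$ is a nontrivial finite Abelian group, $\Lambda=\log|G|$, and $u$ is the uniform distribution on $G$. For a subgroup $K$, we write $Z+K$ for the coset containing $Z$. The variable $U_K$ is uniform on $K$, and $U$ is uniform on $G^n$. Both are drawn independently of the other variables.

*2) Sources and Codes:* A source on $G\times G$ is *doubly symmetric* if
$$P_{XY}(x,y)=P_W(x+y)/|G|.$$
Then each of $X$ and $Y$ is uniform and independent of $W=X+Y$. The source has *full support* if $\omega=\min_w P_W(w)>0$. In that case we put $N=\lceil 1/\omega\rceil$.

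A code consists of arbitrary maps $f,g$ on $G^n$ and a decoder. The decoder estimates $W^n$ from $M_1=f(X^n)$ and $M_2=g(Y^n)$, where the source is memoryless. The closed region $\mathcal R$ consists of the pairs $(R_1,R_2)$ for which some sequence of codes has at most $2^{nR_i+o(n)}$ values of $M_i$ and vanishing block error probability. Shared randomness, such as the dither in [11], does not enlarge $\mathcal R$, because it can be fixed at its best value. For a given code, put
$$\varepsilon=\tfrac1n H(W^n|M_1,M_2).$$
By Fano's inequality, $\varepsilon\to0$ along any such sequence. For $\delta\ge0$, define
$$\psi(\delta)=\min\{R_2:(H(W)+\delta,R_2)\in\mathcal R\}.$$
Slepian–Wolf coding gives $\psi(\delta)\le\Lambda$.

*3) The Group Code Rate:* Let $\mathcal Q$ be the set of prime powers $q>1$ that divide the exponent of $G$. For $L\le G$ and $q\in\mathcal Q$, let $L_q\le\mathbb Z_q$ be generated by the images of $L$ under all homomorphisms $G\to\mathbb Z_q$. Since $G$ is a product of groups $\mathbb Z_q$ with $q\in\mathcal Q$,
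$$\sum_{q}\log|L_q|\ge1\qquad\text{for }L\neq\{0\}.\tag{1}$$
Define $R_G(W)$ as the minimum of $\sum_q a_q\log q$ over the numbers $a_q\ge0$ that satisfy
$$\sum_q a_q\log|L_q|\ge H(W|W+L)\qquad\text{for all }L\le G.\tag{2}$$
This is a syndrome form of the group code rates of [4]–[6]. Taking $L=G$ shows that $R_G(W)\ge H(W)$.

For $G=\mathbb Z_{p^r}$ with $p$ prime, write $[z]_i=z\bmod p^i$, componentwise for vectors. If $L=p^iG$ and $q=p^j$, then $\log|L_q|=(j-i)^+\log p\le\frac{r-i}{r}\log q$, with equality for $j=r$. It is therefore optimal to use only $q=p^r$, and we obtain the rate of [4]:
$$R_G(W)=\max_{0\le i<r}\ \frac{r}{r-i}\,H(W|[W]_i).\tag{3}$$

*4) The Polynomial Freiman–Ruzsa Theorem:* The following is [13, Theorem 1.3], due to Gowers, Green, Manners and Tao, applied to a random variable and its negative.

**Theorem II.1.** *There is a constant $C_G$, depending only on the exponent of $G$, with the following property. For every $n$ and all independent, identically distributed $S,S'$ on $G^n$, there is a subgroup $K\le G^n$ such that*
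$$2H(S+U_K)-H(S)-\log|K|\le C_G\,\big(H(S+S')-H(S)\big).$$

## III. Decoding the Sum: The Corner Points

In this section, the first encoder operates at its lower limit $H(W)$. The main result is the following.

**Theorem III.1.** *For a doubly symmetric source with full support over a finite Abelian group $G$,*
$$(H(W),R_2)\in\mathcal R\iff R_2\ge R_G(W).$$
*The same statement holds with the encoders interchanged.*

For example, let $G=\mathbb Z_4$ and $P_W=(0.45,0.05,0.45,0.05)$. Then $H(W)\approx1.469$, and (3) gives $\psi(0)=2$.

More generally, on $\mathbb Z_{p^r}$, let $W$ be uniform on $p^{r-1}G$ with probability $1-\gamma$ and uniform on $G$ with probability $\gamma>0$. Then $H(W|[W]_{r-1})=\log p$, so $\psi(0)=r\log p=\Lambda$. On the other hand, $H(W)\to\log p$ as $\gamma\to0$. By (3), this limiting ratio $r$ is the largest possible.

By symmetry, it is enough to prove the first statement of the theorem. We begin with the lemmas that the proof requires.

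### A. Group codes

The next two lemmas use standard arguments, as in [4]–[6]. We include the proofs in order to have them in the form (2).

**Lemma III.1.** *For a doubly symmetric source, $(H(W),R_G(W))\in\mathcal R$.*

*Proof:* Let $(a_q)$ be optimal in (2), fix $\gamma>0$, and put $k_q=\lceil n(a_q+\gamma)\rceil$. Choose a homomorphism $\phi:G^n\to\prod_q\mathbb Z_q^{k_q}$ uniformly at random. If the entries of $d\in G^n\setminus\{0\}$ generate $L$, then $\phi(d)$ is uniform on $\prod_qL_q^{k_q}$. By (1) and (2),
$$P(\phi(d)=0)\le2^{-n(H(W|W+L)+\gamma)}.$$

Let $\mathcal T$ be the set of $w\in G^n$ of positive probability such that, for every $L\le G$,
$$P(W^n=w\mid W^n\in w+L^n)\ge2^{-n(H(W|W+L)+\gamma/2)}.$$
Then $P(W^n\in\mathcal T)\to1$, and each coset of $L^n$ contains at most $2^{n(H(W|W+L)+\gamma/2)}$ members of $\mathcal T$. Classify the words $w\in\mathcal T\setminus\{W^n\}$ by the subgroup generated by the entries of $w-W^n$. A union bound shows that, with probability tending to one, none of them has $\phi(w)=\phi(W^n)$.

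The second encoder sends $\phi(Y^n)$. The first sends a random bin index of $\phi(X^n)$, of rate $H(W)+\gamma$. The decoder searches this bin for the candidates $\phi(w)-\phi(Y^n)$ with $w\in\mathcal T$. There are at most $2^{n(H(W)+\gamma/2)}$ candidates, so it recovers $\phi(X^n)$, and then $W^n$, with probability tending to one. Let $\gamma\to0$. ∎

**Lemma III.2.** *Let $c=\sum_{q\in\mathcal Q}\log q$. For every $K\le G^n$,*
$$\log|G^n/K|\ge nR_G(W)-c\,H(W^n|W^n+K).$$

*Proof:* Identify $G^n/K$ with $\prod_q\mathbb Z_q^{k_q}$, and let $\phi$ be the quotient map. Each coordinate of $\phi$ is a sum of homomorphisms of the $n$ letters, so $\phi(L^n)\subseteq\prod_qL_q^{k_q}$. Given $W^n+L^n$, the value $\phi(W^n)$ lies in a known coset of $\phi(L^n)$. Hence
$$nH(W|W+L)\le\sum_qk_q\log|L_q|+H(W^n|W^n+K).$$
By (1), the numbers $a_q=\frac1n\big(k_q+H(W^n|W^n+K)\big)$ satisfy (2). ∎

### B. Changing the distribution of the sum

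Fix maps $f,g$ on $G^n$. For a distribution $\nu$ on $G$, define
$$\Phi(\nu)=\frac1n\sum_{w\in G^n}\nu^n(w)\,H\big(f(U)\,\big|\,g(w-U)\big).$$
Thus $n\Phi(P_W)=H(M_1|M_2,W^n)$, and $n\Phi(u)$ is the same quantity for independent uniform sources. Since $W^n$ is independent of $M_2$,
$$\begin{aligned}H(M_1)&\ge I(M_1;W^n|M_2)+H(M_1|M_2,W^n)\\&=n\big(H(W)-\varepsilon+\Phi(P_W)\big).\end{aligned}\tag{4}$$
So $\Phi(P_W)$ is small at the corner. For $P_W\ne u$, the measures $P_W^n$ and $u^n$ are asymptotically singular. The next lemma nevertheless transfers this smallness from one to the other, uniformly in $n$.

**Lemma III.3.** *Let $\nu,\nu'$ be distributions on $G$ with $\nu_{\min}=\min_x\nu(x)>0$ and $\nu'(x)\ge\nu(x)-\nu_{\min}$ for all $x$. Then, for every $n$ and all maps $f,g$,*
$$\Phi(\nu')\le\sqrt{2\Lambda\,\Phi(\nu)}.$$

*Proof:* Put $\eta=|G|\nu_{\min}\in(0,1]$. By the hypothesis, there are distributions $\nu_0,\nu_1$ with
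$$\nu=(1-\eta)\nu_0+\eta u,\qquad\nu'=(1-\eta)\nu_0+\eta\nu_1.$$
Fix $k\ge1$. We construct $\Theta=(A_1,\dots,A_k,A'_1,\dots,A'_k)\in(G^n)^{2k}$, independent of $U$. Each coordinate $t\in\{1,\dots,n\}$ is generated independently as follows.

- With probability $1-\eta$, draw $Z\sim\nu_0$ and set $A_{i,t}=Z$ and $A'_{i,t}=0$ for all $i$.
- With probability $\eta$, draw $Z_i\sim\nu_1$ and $A'_{i,t}\sim u$ for $i=1,\dots,k$, all independently, and set $A_{i,t}=Z_i-A'_{i,t}$.

Then $A_i+A'_j\sim\nu^n$ for $i\ne j$, whereas $A_j+A'_j\sim(\nu')^n$.

Let $F_i=f(U+A_i)$ and $F'_j=g(A'_j-U)$. Given $\Theta$, the vector $U+A_i$ is uniform. Therefore
$$H(F_i|F'_j,\Theta)=\begin{cases}n\Phi(\nu),&i\ne j,\\ n\Phi(\nu'),&i=j.\end{cases}$$
For each $j$, the chain rule gives
$$\begin{aligned}n\Phi(\nu')&\le H(F_1,\dots,F_j|F'_j,\Theta)\\&\le(j-1)\,n\Phi(\nu)+H(F_j|F_1,\dots,F_{j-1},\Theta).\end{aligned}$$
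Sum over $j=1,\dots,k$. The last terms add up to $H(F_1,\dots,F_k|\Theta)\le H(U)=n\Lambda$, so
$$\Phi(\nu')\le\frac{k-1}{2}\,\Phi(\nu)+\frac{\Lambda}{k}.$$
Take $k=\lceil\sqrt{2\Lambda/\Phi(\nu)}\,\rceil$, or let $k\to\infty$ if $\Phi(\nu)=0$. ∎

Assume now that the source has full support, and consider the distributions $(1-j/N)P_W+(j/N)u$ for $0\le j\le N$. All their masses are at least $\omega$, and consecutive ones differ by at most $1/N\le\omega$ at each point. Lemma III.3 therefore applies at each of the $N$ steps. Together with (4), it gives
$$\Phi(u)\le2\Lambda\left(\frac{\frac1nH(M_1)-H(W)+\varepsilon}{2\Lambda}\right)^{2^{-N}}.\tag{5}$$

### C. Sums of bins

For a random variable $B$ on $G^n$, define
$$\Delta(B)=H\big(f(U)\,\big|\,U+B\big).$$
Let $B_m$ be uniform on the bin $g^{-1}(m)$. This is the distribution of $Y^n$ given $M_2=m$, so
$$\sum_mP(M_2=m)\,\Delta(B_m)=H\big(f(U)\,\big|\,U+Y^n,M_2\big)=n\Phi(u),\tag{6}$$
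$$\sum_mP(M_2=m)\,H(B_m)=n\Lambda-H(M_2).\tag{7}$$
Part (a) of the next lemma is a conditional form of the Kaimanovich–Vershik inequality [14].

**Lemma III.4.** *(a) For independent $S$ and $B$ on $G^n$,*
$$\Delta(B)\le\Delta(S+B)\le\Delta(S)+\min\{\Delta(B),\,H(S+B)-H(S)\}.$$
*(b) For every $K\le G^n$, we have $\Delta(U_K)=H(f(U)|U+K)$ and*
$$H(W^n|W^n+K)\le\Delta(U_K)+n\varepsilon.$$

*Proof:* (a) Since $U+S+B$ is independent of $B$,
$$\Delta(S+B)-\Delta(S)=I\big(B;f(U)\,\big|\,U+S+B\big)=I\big(B;f(U),U+S+B\big).$$
This is nonnegative, and interchanging $S$ and $B$ gives the first inequality. By data processing, the right side is at most $I(B;f(U),U+B)=\Delta(B)$. It is also at most $I(B;S+B)=H(S+B)-H(S)$.

(b) Given $U+U_K=z$, the vector $U$ is uniform on $z+K$. This proves the identity. Since $Y^n$ is independent of $W^n$,
$$\begin{aligned}H(W^n|W^n+K)&=H(W^n|X^n+K,Y^n)\\&\le H(M_1|X^n+K)+H(W^n|M_1,Y^n)\\&\le\Delta(U_K)+n\varepsilon.\qquad∎\end{aligned}$$

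### D. Proof of Theorem III.1

Lemma III.1 gives achievability. For the converse, fix a code, an integer $J\ge1$ and a bin variable $B=B_m$. We first look for a multiple sum of $B$ with small doubling. This pigeonhole step is familiar from the asymmetric Balog–Szemerédi–Gowers theorem [15].

Let $S_j$ be the sum of $2^j$ independent copies of $B$. The entropies $H(S_j)$ are nondecreasing and lie in $[0,n\Lambda]$. Hence $H(S_{j+1})-H(S_j)\le n\Lambda/J$ for some $0\le j<J$. Put $S=S_j$ and $\kappa=C_G\,n\Lambda/J$. Theorem II.1 gives a subgroup $K$ such that
$$\big(H(S+U_K)-H(S)\big)+\big(H(S+U_K)-\log|K|\big)\le\kappa.$$
Both terms are nonnegative, so each is at most $\kappa$. The bound on the second term gives
$$H(B)\le H(S+U_K)\le\log|K|+\kappa.$$
The bound on the first term and Lemma III.4(a) give
$$\Delta(U_K)\le\Delta(S)+\kappa\le2^J\Delta(B)+\kappa.$$
By Lemmas III.2 and III.4(b),
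$$\log|K|\le n\big(\Lambda-R_G(W)\big)+c\big(\Delta(U_K)+n\varepsilon\big).$$
Combining the last three inequalities eliminates $K$:
$$H(B_m)\le n\big(\Lambda-R_G(W)\big)+(1+c)\kappa+c\,2^J\Delta(B_m)+cn\varepsilon.$$
Averaging over $m$ and using (6) and (7), we obtain
$$\frac1nH(M_2)\ge R_G(W)-\frac{(1+c)C_G\Lambda}{J}-c\,2^J\Phi(u)-c\varepsilon.$$

Now take a sequence of codes that achieves $(H(W),R_2)$. Then $\varepsilon\to0$, and $\Phi(u)\to0$ by (5). Hence $R_2\ge R_G(W)-(1+c)C_G\Lambda/J$ for every $J$. Letting $J\to\infty$ completes the proof. ∎

## IV. Near the Corner: An Outer Bound over $\mathbb Z_{p^r}$

In this section, the first encoder has an excess rate $\delta$. For cyclic groups of prime power order, we bound the resulting saving at the second encoder by a power of $\delta$.

**Theorem IV.1.** *For a doubly symmetric source with full support over $G=\mathbb Z_{p^r}$, put $\alpha=2^{-N-1}$, where $N=\lceil1/\min_wP_W(w)\rceil$. Then, for all $\delta\ge0$,*
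$$\psi(\delta)\ge R_G(W)-2r|G|\Lambda\,\delta^{\alpha}.$$

The proof does not use Theorem II.1. With $\delta=0$, it gives an elementary converse for Theorem III.1 over these groups. The first step is to extend (6) to integer multiples of $Y^n$.

**Lemma IV.1.** *For every integer $s\ge1$,*
$$H\big(f(U)\,\big|\,U+sY^n,M_2\big)\le2sn\sqrt{\Lambda\,\Phi(u)}.$$

*Proof:* Let $B=B_m$, and let $\Sigma_k$ be a sum of $k\ge0$ further independent copies of $B$. The increments
$$e_k=H(\Sigma_{k+1})-H(\Sigma_k)=I(B;B+\Sigma_k)$$
are nonincreasing by data processing, and $e_0+\dots+e_k\le n\Lambda$. So $e_k\le n\Lambda/(k+1)$.

Let $T_1,\dots,T_s$ be independent copies of $\Sigma_k$, independent of $B$, and put $S=T_1+\dots+T_s$. The variables $B+T_i$ are conditionally independent given $B$, and their sum is $S+sB$. Hence
$$H(S+sB)-H(S)=I(B;S+sB)\le\sum_{i=1}^sI(B;B+T_i)=se_k.$$
Lemma III.4(a) now gives
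$$\Delta(sB)\le\Delta(S)+se_k\le sk\,\Delta(B)+\frac{sn\Lambda}{k+1}.$$
Average over $m$ and use (6). Then take $k=\lfloor\sqrt{\Lambda/\Phi(u)}\rfloor$, or let $k\to\infty$ if $\Phi(u)=0$. ∎

*Proof of Theorem IV.1:* Put $\xi=|G|\sqrt{\Lambda\Phi(u)}$. For $0\le j<r$, define
$$t_j=I\big(M_2;[Y^n]_{j+1}\,\big|\,[Y^n]_j\big),\qquad\tau_j=I\big(f(U);[U]_{j+1}\,\big|\,[U]_j\big).$$
These measure the information that the two messages carry about the $j$th digit. We claim that
$$t_j\ge\tau_l-n\xi\qquad\text{for }0\le j\le l<r.\tag{8}$$

Let $s=p^{l-j}\le|G|/2$ and $V=U+sY^n$. Then $V$ is uniform and independent of $Y^n$. Given $V$ and $[Y^n]_j$, the vector $U=V-sY^n$ is uniform on a coset of $p^lG^n$, and this coset is uniformly distributed. Thus
$$H\big(f(U)\,\big|\,V,[Y^n]_j\big)=H\big(f(U)\,\big|\,[U]_l\big).$$
The same identity holds with $j+1$ and $l+1$. Subtracting the two, and using Lemma IV.1,
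$$\begin{aligned}\tau_l&=I\big(f(U);[Y^n]_{j+1}\,\big|\,V,[Y^n]_j\big)\\&\le I\big(M_2;[Y^n]_{j+1}\,\big|\,V,[Y^n]_j\big)+H\big(f(U)\,\big|\,V,M_2\big)\\&\le t_j+n\xi.\end{aligned}$$
This proves (8).

Fix $0\le i<r$. For $j\ge i$, use (8) with $l=j$. For $j<i$, average (8) over $l=i,\dots,r-1$. Adding the results gives
$$H(M_2)=\sum_{j=0}^{r-1}t_j\ge\frac r{r-i}\sum_{l=i}^{r-1}\tau_l-rn\xi.$$
Lemma III.4(b) with $K=p^iG^n$ gives
$$\sum_{l=i}^{r-1}\tau_l=H\big(f(U)\,\big|\,[U]_i\big)\ge nH(W|[W]_i)-n\varepsilon.$$
By (3), it follows that $\frac1nH(M_2)\ge R_G(W)-r\xi-r\varepsilon$.

Along a sequence of codes with $R_1=H(W)+\delta$, we have $\varepsilon\to0$, and (5) gives
$$\limsup\xi\le\sqrt2\,|G|\Lambda\left(\frac{\delta}{2\Lambda}\right)^\alpha\le2|G|\Lambda\,\delta^\alpha.\qquad∎$$

## V. Near the Corner: A Code over $\mathbb Z_4$

In this section, we show that the power $\delta^\alpha$ in Theorem IV.1 cannot in general be replaced by a multiple of $\delta$. For $0<b<1$, consider the doubly symmetric source over $\mathbb Z_4$ with
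$$P_W(0)=P_W(2)=\frac{1+b}4,\qquad P_W(1)=P_W(3)=\frac{1-b}4.\tag{9}$$
Here $H(W|[W]_1)=1$, so $\psi(0)=2$ by Theorem III.1.

**Theorem V.1.** *For the source (9) and all sufficiently small $\delta>0$,*
$$\psi(\delta)\le2-\delta^{\beta},\qquad\beta=\frac{2}{2+b^2}<1.$$

The Slepian–Wolf point $(H(W),2)$ is therefore a corner of $\mathcal R$, but it minimizes $\lambda R_1+R_2$ for no finite $\lambda\ge0$. In particular, no single bound on such a weighted sum can prove Theorem III.1 for this source.

The code is a multi-letter scheme of Ahlswede–Han type [3], with an embedding in a different group as in [4]. It also identifies a long block with its complement. For asymmetric binary sources, that idea is due to Kakishima and Watanabe, and it is analyzed through a comparison of exponents in [9].

*Proof:* Divide the sources into blocks $\mathbf X,\mathbf Y$ of odd length $k$, and let $\mathbf W=\mathbf X+\mathbf Y$. For $x\in\mathbb Z_4^k$, put $\sigma(x)=\sum_i(-1)^{x_i}$. Let $\mu(x)=1$ if $\sigma(x)<0$ and $\mu(x)=0$ otherwise. Adding or subtracting the all-ones vector $\mathbf 1$ changes the sign of $\sigma$. Define
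$$\mathbf X^*=\mathbf X-\mu(\mathbf X)\mathbf 1,\qquad\mathbf Y^*=\mathbf Y+\mu(\mathbf Y)\mathbf 1,\qquad D=\mu(\mathbf X)-\mu(\mathbf Y).$$
Then $D\in\{-1,0,1\}$ and
$$\mathbf W=\mathbf X^*+\mathbf Y^*+D\mathbf 1.\tag{10}$$
The bit $\mu(\mathbf Y)$ is uniform and independent of $(\mathbf Y^*,\mathbf W)$.

Let $E$ be the event $|\sigma(\mathbf Y)|\ge bk/2$, which is determined by $\mathbf Y^*$. Let $T=\mathbf Y^*$ on $E$, and let $T=(\mathbf Y^*,\mu(\mathbf Y))$ otherwise. Put
$$P_1=P(E),\qquad P_2=P(E,\,D\ne0),\qquad P_3=P(\sigma(\mathbf W)<0).$$

*The code.* Over many independent blocks, perform the following steps. The rates are per block.

1. The second encoder sends $T$, at rate $H(T)=2k-P_1$.
2. The first encoder sends $\mathbf X^*$ by binning, at rate $H(\mathbf X^*|T)$.
3. Both encoders apply the same linear map over $\mathbb F_3$ to their sequences of bits $\mu$, at rate $H(D|\mathbf X^*,T)$.

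The difference of the messages in step 3 is a syndrome of the sequence of values $D\bmod3$. Linear maps achieve the Slepian–Wolf rate with side information at the decoder [16]. So the decoder recovers $D$, and then $\mathbf W$ by (10).

*The first rate.* Outside $E$, the pair $(\mathbf W,T)$ determines $D$. On $E$, the two equally likely values of $\mu(\mathbf Y)$ give $D=\mu(\mathbf W-\mathbf Y^*)$ and $D=-\mu(\mathbf W-\mathbf Y^*)$. Hence $H(D|\mathbf W,T)=P_2$. By (10),
$$kR_1=H(\mathbf X^*,D|T)=H(\mathbf W,D|T)=kH(W)+P_2.$$

*The second rate.* Equation (10) gives $|D|=\mu(\mathbf X^*+\mathbf Y^*)\oplus\mu(\mathbf W)$. So the entropy of $|D|$ given $(\mathbf X^*,T)$ is at most $h(P_3)$. Moreover, $|D|$ and $T$ determine $D$ unless $E$ occurs and $D\ne0$. Thus $H(D|\mathbf X^*,T)\le h(P_3)+P_2$, and
$$kR_2\le2k-P_1+P_2+h(P_3).$$

*The exponents.* The binomial tail satisfies $P_1=e^{-\rho k+o(k)}$, where
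$$\rho=\Big(1-h\big(\tfrac12+\tfrac b4\big)\Big)\ln2.$$
Since $h(x)\ge4x(1-x)$, we have $0<\rho\le\frac{b^2}{4}\ln2<\frac{b^2}{4}$.

Given $\mathbf Y$, the variable $\sigma(\mathbf X)$ is a sum of $k$ independent signs with total mean $b\,\sigma(\mathbf Y)$. Likewise, $\sigma(\mathbf W)$ is a sum of $k$ independent signs with total mean $bk$. Hoeffding's inequality gives
$$P_2\le P_1e^{-b^4k/8},\qquad P_3\le e^{-b^2k/2}.$$
Using $h(x)\le2\sqrt x$, we get $P_2+h(P_3)=o(P_1)$. Therefore
$$R_1\le H(W)+e^{-(\rho+b^4/8)k+o(k)},\qquad R_2\le2-e^{-\rho k+o(k)}.$$

Since $\rho<b^2/4$, we have $\rho/\beta=\rho+\rho b^2/2<\rho+b^4/8$. Choose $\theta$ strictly between $\rho/\beta$ and $\rho+b^4/8$. Given $\delta$, let $k$ be the least odd integer with $e^{-\theta k}\le\delta$. For small $\delta$, we then have $R_1\le H(W)+\delta$ and $2-R_2\ge\delta^{\rho/\theta+o(1)}\ge\delta^\beta$. ∎

## VI. Extensions and Discussion

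We first consider $t\ge2$ encoders. Let $X_2,\dots,X_t$ be uniform on $G$, let $W$ have full support, and let these variables be independent. Put $X_1=W-X_2-\dots-X_t$, and suppose that the decoder wants $W$. Then $(H(W),R_2,\dots,R_t)$ is achievable if and only if $R_j\ge R_G(W)$ for every $j\ge2$.

For achievability, encoders $2,\dots,t$ all use the homomorphism of Lemma III.1, and the decoder adds their messages. For the converse, fix all source sequences except $X_1^n$ and $X_j^n$ at values for which the conditional error probability is at most its average. After a known translation of $X_j^n$, this gives a code for the two-encoder problem, and Theorem III.1 applies.

Next, the assumption of full support cannot be dropped. Let $W$ be uniform on $\{0,2\}\subset\mathbb Z_4$. Then $X$ and $-Y$ have the same low digit, so their high digits determine $W$. Hence $\psi(0)=1$, although (3) equals 2. This source is the limit of (9) as $b\to1$, so the corner point is discontinuous in $P_W$ at the boundary of the simplex.

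Finally, when $R_G(W)>H(W)$, we have not determined the boundary of $\mathcal R$ between the two corner points. Theorem V.1 shows that time sharing between them can be suboptimal. The exact exponent of the saving for the source (9) remains open, as do the corner points for general sources that are not doubly symmetric.

## References

[1] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, no. 2, 1979.

[2] D. Slepian and J. K. Wolf, "Noiseless coding of correlated information sources," *IEEE Trans. Inf. Theory*, vol. 19, no. 4, 1973.

[3] R. Ahlswede and T. S. Han, "On source coding with side information via a multiple-access channel and related problems in multi-user information theory," *IEEE Trans. Inf. Theory*, vol. 29, no. 3, 1983.

[4] D. Krithivasan and S. S. Pradhan, "Distributed source coding using Abelian group codes," arXiv:0808.2659, 2008.

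[5] G. Como and F. Fagnani, "The capacity of finite Abelian group codes over symmetric memoryless channels," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, 2009.

[6] A. G. Sahebi and S. S. Pradhan, "Abelian group codes for source coding and channel coding," arXiv:1305.1598, 2013.

[7] M. Heidari, F. Shirani, and S. S. Pradhan, "How to compute modulo prime-power sums?" arXiv:1708.00665, 2017.

[8] C. Nair and Y. N. Wang, "On optimal weighted-sum rates for the modulo sum problem," in *Proc. IEEE Int. Symp. Inf. Theory*, 2020.

[9] Y. Tsujino and S. Watanabe, "The condition for structured coding to improve random coding in the binary modulo-sum problem," arXiv:2606.25570, 2026.

[10] H. Sun, "Capacity meets the four subspace problem: Distributed linear computation and the cross-ratio," arXiv:2610.42023, 2026.

[11] A. G. Sahebi and S. S. Pradhan, "Polar codes for some multi-terminal communications problems," arXiv:1401.7006, 2014.

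[12] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," arXiv:1108.1210, 2011.

[13] W. T. Gowers, B. Green, F. Manners, and T. Tao, "Marton's conjecture in abelian groups with bounded torsion," arXiv:2404.02244, 2024.

[14] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, no. 3, 1983.

[15] T. Tao and V. H. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[16] I. Csiszár, "Linear codes for sources and source networks: Error exponents, universal coding," *IEEE Trans. Inf. Theory*, vol. 28, no. 4, 1982.
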